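# Forgiveness by Small Revisions: Exact Equilibria of Repeated Games with Long Recall

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider pure strategies with recall $m$ in a discounted repeated game, where $m$ is large and $e^{-\sqrt m}\le 1-\delta\le m^{-3}$. Suppose that the players have equally many actions, that payoffs have full dimension, and that some action profile holds each player to at most her payoff from random play. Then *every* model of a player's opponents becomes part of a strict subgame-perfect equilibrium after an exponentially small fraction of its entries is changed. If, in addition, interests are not too closely aligned, then almost all strict equilibria are approximately weakly efficient after almost every record of play, with payoffs near an explicit bargaining solution. The same is true of the equilibrium nearest to almost any model. When best responses are unique, it is also true of the equilibria at which unbiased hypothesis testers spend almost all of their time. *Journal of Economic Literature* Classification: C72; C73; D83.

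*Key Words:* Repeated games; Bounded recall; Equilibrium selection; Hypothesis testing; Large deviations.

## 1 Introduction

Two patient players repeat the following Prisoner's Dilemma.

| | $C$ | $D$ |
|---|---|---|
| $C$ | 2, 2 | 0, 3 |
| $D$ | 3, 0 | 1, 1 |

The Folk Theorem allows them anything from permanent defection to full cooperation, yet applied work usually assumes the latter. Norman (2006) proposed a justification. Players who test models of each other, and revise rejected models *conservatively*, should end up at equilibria that are efficient and that *forgive* past misconduct.

That proposal prompts a question that can be asked before any dynamics are specified. Take an arbitrary model of the opponent, that is, a table giving his action after each possible record of the last $m$ periods. How many entries must be changed to make it an equilibrium strategy, and where does the smallest such revision lead?

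One might expect wholesale change to be needed. Exact subgame perfection imposes incentive constraints at all $4^m$ records, and an arbitrary table has no reason to satisfy them. In fact, for large $m$ and suitably patient players, the following hold in this game.

1. Every table can be made into a strict subgame-perfect equilibrium strategy by changing at most $(3.62)^m$ of its $4^m$ entries. The resulting equilibrium pays approximately $(2,2)$ after every history.
2. There are $2^{(1-o(1))4^m}$ strict equilibria, which is the largest exponent possible. Almost all of them pay approximately $(2,2)$ after almost every record.
3. For almost every table, the nearest strict equilibrium is of this cooperative, forgiving kind.
4. Hypothesis testers whose revisions favor no model over any other spend almost all of their time at such equilibria, provided that $\delta$ avoids finitely many values.

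The reason is that a random opponent is easy to exploit. To make him an equilibrium partner, one must correct his behavior after those records in which the player has been earning more than her equilibrium payoff. The higher that payoff, the fewer such records there are. Efficient equilibria are therefore both nearer and more numerous than inefficient ones. The main difficulty is to show that correcting so few entries can secure *exact* optimality at all the others.

The results hold for any number of players with equally many actions, under the restrictions on payoffs and patience in Section 3. The selected payoffs maximize the smallest of the players' large-deviation rates under random play.

## 2 Selection Arguments in Infinitely Repeated Games

Evolutionary arguments for efficiency, such as Fudenberg and Maskin (1990), Binmore and Samuelson (1992) and Dal Bó and Pujals (2012), show that inefficient strategies can be invaded. Norman (2006) carries this logic into the hypothesis-testing model of Foster and Young (2003), with two players who may switch among approximate best responses. The present paper takes from him the question and the link between conservatism and forgiveness, but uses none of his results.

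The strongest learning results that I know of make experimentation depend on payoffs. Jindani (2022) selects efficient subgame-perfect equilibria of two-player repeated games in this way, obtaining the Kalai–Smorodinsky or the maxmin solution according to the specification. Yang and Wu (2025) and Wang and Wu (2026) treat many players, the latter in Markov games and repeated games with bounded recall. In their models, players with higher values explore less, and the approximate equilibria selected maximize the smallest transformed value. In each case the criterion of selection comes from the experimentation rates. Here neither the rate nor the direction of revision depends on payoffs, and the equilibria are exact.

Bounded-recall folk theorems (Mailath and Olszewski 2011; Barlo, Carmona, and Sabourian 2016) construct an equilibrium for each payoff vector. Theorem 1 below also lets one prescribe the strategies of all but one player at almost every record. Equilibria have been computed for short recall (Jones and Zhang 2004), and Lesigang, Hilbe, and Glynatsi (2026) compare the dimensions of classes of reactive Nash equilibria. I know of no earlier asymptotic count of the exact subgame-perfect equilibria with long recall.

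The proofs borrow promised continuation values from Abreu, Pearce, and Stacchetti (1990), a queueing recursion from Lindley (1952), and a steering rule from Blackwell (1956). Upgrading a second-moment estimate by a concentration inequality is an idea of Bollobás (1988).

## 3 Models, Equilibria and Hypothesis Testing

There are $n\ge2$ players, each with an action set $X_i$ of size $k\ge2$. Let $X=\prod_i X_i$, let $u:X\to\mathbb R^n$ be the stage payoffs, and let $F$ be the convex hull of $u(X)$. Actions are publicly observed.

A *record* is a list $h\in X^m$ of the last $m$ action profiles, and $hx$ denotes the record after $x$ is played at $h$. There are $N=k^{nm}$ records, and play starts from a given one. A strategy is a table $s_i:X^m\to X_i$. A *model* for player $i$ is a table $b:X^m\to X_{-i}$. Writing $Q=k^{n-1}$, she has $Q^N$ models. The distance between two models is the number of records at which they differ.

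The common discount factor is $\delta$. Call $(m,\delta)$ *admissible* if
$$e^{-\sqrt m}\le 1-\delta\le m^{-3}.$$
Let $V(h)$ be the vector of normalized discounted payoffs from $h$ under the profile $s$. Then $s$ is a *strict equilibrium* if
$$V_i(h)>(1-\delta)u_i(x)+\delta V_i(hx)\tag{1}$$
for every $h$, every $i$, and every $x$ that differs from $s(h)$ in $i$'s action alone. Such a profile is subgame perfect against all deviations, whatever their recall. It is determined by $s_{-i}$, since $s_i$ is the unique best response. The number $G$ of strict equilibria is therefore at most $Q^N$.

Strictness is generically no restriction. Suppose that no player is ever indifferent between two stage actions against a pure profile of the others. A tie in the repeated game then makes $\delta$ a root of one of finitely many nonzero rational functions. So for each $m$ and all but finitely many $\delta$, best responses are unique and every pure subgame-perfect equilibrium with recall $m$ is strict.

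Let $\mathrm E$ denote expectation under the uniform distribution on $X$, and put $\bar u_i=\mathrm E\,u_i$ and
$$I_i(z)=\sup_{\beta\ge0}\left\{\beta z-\log \mathrm E\,e^{\beta u_i}\right\}.$$
This is the exponential rate at which records giving $i$ an average of at least $z$ become rare. It is zero up to $\bar u_i$, and is continuous and strictly increasing on $[\bar u_i,\max u_i]$. Define
$$I^*=\max_{v\in F}\min_i I_i(v_i),\qquad \mathcal E=\arg\max_{v\in F}\min_i I_i(v_i).$$
Three assumptions will be used.

**A1.** $F$ has nonempty interior.

**A2.** There is a profile $p$ with $\max_{x_i}u_i(x_i,p_{-i})\le\bar u_i$ for every $i$.

**A3.** $I^*\le\log k$.

Under A1, $\bar u$ is interior to $F$, so $I^*>0$. Every point of $\mathcal E$ is then weakly Pareto efficient in $F$. The solution $\mathcal E$ is unaffected by the choice of utility scales.

With two players, A2 says that pure minmax payoffs do not exceed those of random play. A3 limits the alignment of interests. It holds whenever no feasible vector gives every player more than the average of her $Q$ largest stage payoffs, since $I_i$ is at most $\log k$ at that average.

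Learning follows Foster and Young (2003), with pure models and synchronized tests. Time is divided into epochs of equal length. During an epoch each player holds a model and plays the best response to it, computed without regard to mistakes. In each period she independently trembles to a uniformly random action with a fixed probability in $(0,1)$.

At the end of the epoch she rejects her model if, at some record, an opponent's most frequent action was not the predicted one. Trembles cause every record to recur, so the error probabilities of this test vanish uniformly as epochs lengthen. She also rejects spontaneously and independently with probability $\alpha>0$.

## 4 Small Revisions and Forgiveness

**Definition 1** *Revision is* unbiased *if a player who rejects $b$ draws a uniformly random model with probability $\Lambda>0$, and otherwise draws $b'$ with probability $K_i(b,b')$, where $K_i$ is a symmetric stochastic matrix. Draws are independent across players.*

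If $\Lambda$ is small and $K_i$ alters one random entry, revision is highly conservative. It still makes no reference to payoffs.

**Definition 2** *A profile is* $(\epsilon,c)$-forgiving *if $V(h)$ is within $\epsilon$ of $\mathcal E$ at all but a fraction $e^{-cm}$ of the records.*

In the Prisoner's Dilemma a typical record contains about $m/2$ defections by each player, so this asks for a good deal to be forgiven.

### 4.1 Example: Prisoner's Dilemma

In the game of the Introduction, $\bar u_i=3/2$ and $p=DD$ satisfies A2. Also $\mathcal E=\{(2,2)\}$ and $I^*=I_i(2)\approx0.102<\log2$. The figure $3.62$ is $4e^{-I^*}$, rounded up. More generally, a Prisoner's Dilemma with payoffs $T>R>P>S$ always satisfies A1 and A3, and it satisfies A2 when $3P\le T+R+S$.

Here is an outline of the construction. Take any table for player 2, and let player 1 copy it, so that the prescribed profile is always $CC$ or $DD$. As in perfect tit-for-tat, a deviation shows up as a disagreement.

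The players keep accounts. After a disagreement, each owes any recent surplus over the target payoff, plus a small fine. While they agree, gains and losses are booked exactly. Both $CC$ and $DD$ are then self-enforcing, so it does not matter which one the table prescribes.

The table must be overridden in two main situations. If a debt is about to be forgotten, the players defect until it is paid. After a long spell of agreement, they write the balance of the accounts into the record through their actions, settle it, and move to the target payoff. Both situations are exponentially rare among records.

Conversely, against almost any table, a player can steer through records in which she earns nearly 2. These routes are so numerous that roughly $(3.6)^m$ entries are needed to block them. Holding her to less requires exponentially more changes.

### 4.2 General Case

The first result is a folk theorem for strategies as well as payoffs.

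**Theorem 1 (Revision)** *Assume A1 and A2. Let $v$ be interior to $F$, with $v_i>\bar u_i$ for all $i$, and let*
$$0<J<\min\{\log k,\,I_1(v_1),\dots,I_n(v_n)\}.$$
*For all admissible $(m,\delta)$ with $m$ sufficiently large, every player $i$ and every model $b$ of hers, there is a strict equilibrium $s$ such that $s_{-i}$ is within distance $Ne^{-Jm}$ of $b$, and $V(h)=v+O(m^{-2})$ at every record $h$.*

Under A3 the best exponent that this offers is $I^*$, approached as $v$ approaches $\mathcal E$. The next result shows that equilibria with other payoffs cannot compete.

**Theorem 2 (Selection)** *Assume A1–A3. Given $\epsilon>0$, there is $c>0$ such that the following hold for all admissible $(m,\delta)$ with $m$ sufficiently large.*

*(i) The number of strict equilibria satisfies $Q^N\exp(-Ne^{-(I^*-\epsilon)m})\le G\le Q^N$.*

*(ii) All but a fraction $\exp(-2^m)$ of the strict equilibria are $(\epsilon,c)$-forgiving.*

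*(iii) For each player $i$ and all but a fraction $\exp(-2^m)$ of her models $b$, every strict equilibrium that minimizes the distance from $s_{-i}$ to $b$ is $(\epsilon,c)$-forgiving.*

Part (iii) says that the most conservative revision that reaches equilibrium almost always reaches forgiveness. It does not describe a way of learning, since finding the nearest equilibrium requires knowledge of the opponents' payoffs. The last result needs no such knowledge.

**Theorem 3 (Learning)** *Assume A1–A3. Given $\epsilon>0$, there is $c>0$ with the following property. Let $(m,\delta)$ be admissible with $m$ sufficiently large, let best responses be unique, and let revision be unbiased with $\Lambda\ge\exp(-2^m)$. If $\alpha$ is sufficiently small, and epochs are sufficiently long given $\alpha$, then almost surely the players' strategies form an $(\epsilon,c)$-forgiving strict equilibrium in a long-run fraction at least $1-\epsilon$ of the epochs.*

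The proofs are in the Appendix.

## 5 Conclusion

Under A1–A3, and for admissible patience and long recall, efficiency needs no help from the learning rule. Exact equilibria are nearly as plentiful as they could be, and almost all of them are approximately efficient after almost every record. Minimal revision and unbiased search both lead to them.

The results have limits. They concern pure strategies and equal numbers of actions. Theorem 1 gives forgiveness after every history, but Theorems 2 and 3 allow an exponentially small set of exceptional records, and I do not know whether it can be removed. For that reason, Theorem 3 describes the strategies in force and their discounted values, and not the undiscounted average of payoffs realized under trembles. Nor does it say that learning is fast.

## Appendix

**Proof of Theorem 1.** All estimates are uniform in $b$ and in admissible $\delta$.

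Call action profiles *letters*. Label each player's actions by $\mathbb Z_k$ so that $p=(0,\dots,0)$, and put $q=(1,-1,0,\dots,0)$. A letter is *matched* if its coordinates sum to zero. Thus $p$ and $q$ are matched, and a unilateral deviation from a matched letter is unmatched. Let $\tilde b(h)$ be the unique matched letter extending $b(h)$. From now on, $i$ denotes an arbitrary player.

Choose $\gamma>0$ and $J'>J$ with $J'\le\log k$ and $J'\le I_i(v_i-\gamma)$ for all $i$. Put
$$f_i(x)=u_i(x)-v_i+\gamma,\qquad \kappa_i=v_i-\gamma-\max_{x_i}u_i(x_i,p_{-i})>0.$$
Then $f_i(x)\le-\kappa_i$ whenever $x_{-i}=p_{-i}$. Fix $C\ge\max_{i,x}(|f_i(x)|+\kappa_i)$, and let
$$r_0=\lceil m^{0.6}\rceil,\qquad r=\lceil m^{0.7}\rceil,\qquad M=m-r.$$
A *window* is a word of $M$ letters, and the window of a record is its last $M$ letters. Write $gx$ for the window obtained from $g$ by appending $x$ and dropping the oldest letter.

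**Step 1. Accounts.** For a word $g$ of length $|g|\le M$, let $S_i(g,a)$ be the sum of $f_i$ over its last $a$ letters. Define the *debt*
$$D_i(g)=\max_{0\le a\le|g|}\min\{S_i(g,a),\ \kappa_i(M-a)\}\ge0.$$
A window $g$ is *hot* if $S_i(g,a)\ge\kappa_i(M-a)-C$ for some $i$ and $a$. For every window, $D_i(gx)\ge D_i(g)-C$, and
$$D_i(gx)\ge D_i(g)+f_i(x)\quad\text{if $g$ is not hot or $x_{-i}=p_{-i}$.}\tag{2}$$
To see this, take a maximizing $a<M$. (If $M$ is a maximizer, then so is $0$.) Passing to $a+1$ in $gx$ changes the first term of the minimum by $f_i(x)$ and the second by $-\kappa_i$. If $g$ is not hot, the first term remains the smaller. If $x_{-i}=p_{-i}$, then $-\kappa_i\ge f_i(x)$.

A *split* of a window is a decomposition $g=g'g''$ in which every letter of $g''$ is matched. Either part may be empty. Define the *balance*
$$\phi_i(g)=\max_{\text{splits}}\Big\{-D_i(g')-\sum_{x\text{ in }g''}(u_i(x)-v_i)\Big\}.$$
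Then $\phi_i(g)\ge-D_i(g)$, with equality if $g$ ends in an unmatched letter. Also $\|\phi(g)\|\le C_1m$ for a constant $C_1\ge1$.

Call $g$ *ripe* if some split has $S_i(g',|g'|)\ge0$ for some $i$. In particular, a wholly matched window is ripe. Suppose that $g$ is not ripe, that $x$ is matched, and that either $g$ is not hot or $x=p$. Then
$$\phi(gx)=\phi(g)-(u(x)-v).\tag{3}$$
Indeed, in every split of $g$ the word $g'$ is nonempty, and the term $a=|g'|$ in $D_i(g')$ is negative. Dropping the oldest letter therefore leaves $D_i(g')$ unchanged. So the splits of $gx$ with nonempty second part yield exactly the right side of (3). The remaining split yields $-D_i(gx)$, which is smaller by (2).

**Step 2. Scripts.** A *state* is a point $\psi$ of norm at most $m^2$ in the grid $\frac{1-\delta}{m}\mathbb Z^n$. There are $e^{O(\sqrt m)}$ states. Give them distinct codes of a common length $O(\sqrt m)$, written with the symbols $pp$ and $qq$.

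Fix a constant $L_0$ with $L_0(v_i-u_i(p))\ge3(C_1+1)$ for all $i$. Let $\mathcal B$ be the closed ball of radius $(C_1+1)m$ about $\psi^*=L_0m(v-u(p))$. Its points have every coordinate at least $2(C_1+1)m$.

The *block* of $\psi$ is the word of length $r$
$$B(\psi)=p^{r_0}\,q\,p\ \ \mathrm{code}(\psi)\ \ x^*\cdots x^*\ \ q\,q.$$
If $\psi\notin\mathcal B$, then $x^*=p$ and the block is *waiting*. If $\psi\in\mathcal B$, then $x^*$ maximizes $(\psi-\psi^*)\cdot(u(x)-v)$ and the block is *steering*. Writing $B(\psi)=y_1\cdots y_r$, put
$$\Pi(\psi,a)=\delta^{-a}\Big[\psi-\sum_{t=1}^a\delta^{t-1}(u(y_t)-v)\Big],$$
and let $\psi^+$ be a grid point nearest to $\Pi(\psi,r)$.

The *script* of a ripe window $g$ is the infinite word $g\,B(\psi_0)B(\psi_1)\cdots$. Here $\psi_0$ is a grid point nearest to $\phi(g)$, and $\psi_{j+1}=\psi_j^+$.

For $\|\psi\|=O(m)$ we have $\psi^+=\psi+r(v-u(x^*))+o(r)$. Hence the states of a script enter $\mathcal B$ within $\lceil L_0m/r\rceil$ blocks. They then stay there. For since $v$ is interior,
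$$(\psi-\psi^*)\cdot(u(x^*)-v)\ge\epsilon_0\|\psi-\psi^*\|$$
for a constant $\epsilon_0>0$. The distance to $\psi^*$ therefore falls whenever it is at least $m$, and otherwise grows by only $O(r)$. So scripts are well defined, and $\Pi=O(m)$ along them.

Along the waiting blocks of a script, define the *slack* $\sigma_i=\Pi_i+D_i$, where the debt is that of the current window. It starts at $-o(1)$ or more. By (2), each letter $p$ raises it by at least $\gamma-o(1)$. Each $q$ lowers it by $O(1)$. A waiting block begins with $r_0$ letters $p$ and contains only $O(\sqrt m)$ letters $q$. Consequently
$$\sigma_i\ge-o(1)\ \text{throughout, and}\ \sigma_i\ge\gamma r_0/2\ \text{whenever the next letter is }q.\tag{4}$$

A *checkpoint* is a window that ends at the end of a block in some script. A checkpoint ending in $B(\psi)$ *announces* $\psi^+$. A ripe window that is not a checkpoint *announces* the state $\psi_0$ of its own script.

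**Step 3. The profile.** A record has a *reading of length* $a\in\{0,\dots,r-1\}$ if it ends with a window announcing some $\psi$, followed by the first $a$ letters of $B(\psi)$. A record with no reading is *free*. Define the prescription $s(h)$ and the *promise* $\Pi(h)$ as follows.

- If $h$ has readings, take the longest, with length $a$ and state $\psi$. Let $s(h)$ be letter $a+1$ of $B(\psi)$, and let $\Pi(h)=\Pi(\psi,a)$.
- If $h$ is free with window $g$, let $\Pi(h)=\phi(g)$. Let $s(h)=p$ if $g$ is hot or $gq$ is a checkpoint. Otherwise let $s(h)=\tilde b(h)$.

In the first case, $h$ has the same window, promise and prescription as some point of a script, so (4) applies if its block is waiting. Note also that a reading of $hx$ of length $a\ge1$ restricts to a reading of $h$ of length $a-1$, with the same announcing window.

The word $pqp$ occurs exactly once in each block. Hence a block prefix that is a proper suffix of another block prefix has length at most $r_0+1$. This gives two facts.

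*(a) Any reading other than the longest has length at most $r_0+1$, and is not announced by a checkpoint.*

The first claim has just been shown. If the second failed, a complete block would end inside the prefix given by the longest reading. It ends in $qq$, so it would end after that prefix's $pqp$, having begun before the prefix. It would then contain $pqp$ in a second place.

*(b) Let $x$ be $s(h)$ or a unilateral deviation from it. If the window of $hx$ is a checkpoint, then $h$ has a reading of length $r-1$ and $x=s(h)$.*

Here $x=q$, and $h$ ends with a block lacking its last letter, and so ends in $q$. If $h$ has a reading of length $r-1$, then $s(h)=q=x$. Otherwise, either $h$ is free, or the block prefix in its longest reading is empty or equal to $p^{r_0}q$. In each of these cases $s(h)=p$, from which $q$ cannot be reached unilaterally.

**Step 4. Promises are kept.** Let $h'=hs(h)$, and let
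$$e(h)=\Pi(h)-(u(s(h))-v)-\delta\Pi(h').$$

Suppose that the longest reading of $h$ has length $a$ and state $\psi$. If $a<r-1$, its extension is the longest reading of $h'$, and $e(h)=0$. If $a=r-1$, the window of $h'$ is a checkpoint announcing $\psi^+$, and by (a) $h'$ has no longer reading. Then $e(h)$ is a rounding error of size $O((1-\delta)/m)$.

Suppose that $h$ is free. Then $h'$ has no reading of positive length, and by (b) its window is not a checkpoint. So $\Pi(h')$ is the balance of that window, up to rounding. By (3), $e(h)=O((1-\delta)m)$.

Free records prescribe matched letters, so play acquires a reading within $M$ periods, and it keeps one thereafter. Summing the discounted errors gives, at every record,
$$\frac{V(h)-v}{1-\delta}=\Pi(h)+O\big((1-\delta)m^2\big)+O(1/m)=\Pi(h)+o(1).\tag{5}$$
In particular, $V(h)=v+O(m^{-2})$.

**Step 5. Deviations lose.** Let $x$ be a deviation by $i$ at $h$, and let $g$ be the window of $h$. By (5), and since $(1-\delta)\Pi=o(1)$, inequality (1) will follow if
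$$\Delta=\Pi_i(h)-(u_i(x)-v_i)-\Pi_i(hx)\ge\gamma-o(1).$$

By (b), $gx$ is not a checkpoint. A reading of $hx$ of positive length restricts to a reading of $h$, which is not the longest because $x\ne s(h)$. By (a), it therefore has length at most $r_0+2$, is not announced by a checkpoint, and requires $x\in\{p,q\}$.

If $h$ is in a steering block, it follows that $\Pi_i(hx)\le C_1m+O(r)$. Since $\Pi_i(h)\ge2(C_1+1)m-O(r)$, the claim holds.

Otherwise $s(h)$ is matched, so $x$ is unmatched and $hx$ has no reading of positive length. Thus $\Pi_i(hx)=-D_i(gx)+o(1)$, and
$$\Delta=\big[\Pi_i(h)+D_i(g)\big]+\big[D_i(gx)-D_i(g)-f_i(x)\big]+\gamma+o(1).$$
There are three cases.

- If $h$ is free, the first bracket is nonnegative by Step 1, and the second by (2).
- If $h$ is in a waiting block and $s(h)=p$, the first is at least $-o(1)$ by (4), and the second is nonnegative by (2).
- If $h$ is in a waiting block and $s(h)=q$, the first is at least $\gamma r_0/2$, and the second is at least $-2C$.

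So $s$ is a strict equilibrium.

**Step 6. Few entries change.** Let $\beta_i$ attain the supremum defining $I_i(v_i-\gamma)$. For a uniformly random word, Markov's inequality gives
$$\Pr\{S_i(g,a)\ge y\}\le e^{-\beta_iy-J'a}.$$
By A2 and Jensen's inequality,
$$\beta_i\kappa_i\ge\beta_i(v_i-\gamma-\bar u_i)\ge I_i(v_i-\gamma)\ge J'.$$
Hot windows therefore make up a fraction $O(m)e^{-J'M}$ of all windows. Ripe windows make up a fraction at most
$$n\sum_{a=0}^Me^{-J'a}k^{-(M-a)}=O(m)e^{-J'M}.$$

A checkpoint is determined either by a ripe window and a number of blocks at most $m$, or by the state $m$ blocks earlier. So checkpoints make up a fraction $O(m^2)e^{-J'M}$.

If $s(h)\ne\tilde b(h)$, then $h$ has a hot window, or has a reading, or its window becomes a checkpoint when $q$ is appended. Such records form a fraction at most $e^{-J'm+o(m)}\le e^{-Jm}$. ∎

Theorem 2 also needs a bound in the opposite direction.

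**Lemma 1** *Fix a player $i$, numbers $z\in(\bar u_i,\max u_i)$ and $\eta>0$, and $J$ with $I_i(z)<J<\log k$. There is $c>0$ such that the following holds for large $m$ and $1-\delta\le m^{-3}$. For all but a fraction $\exp(-Ne^{-Jm})$ of the models $b$, player $i$'s optimal payoff against $b$ is at least $z-\eta$ at all but $Ne^{-cm}$ records.*

**Proof.** Choose $\theta$ with $n\log k-J<\theta<n\log k-I_i(z)$, so that $e^\theta>Q$. By Cramér's theorem, there are an integer $\ell$ and a set $\mathcal T\subset X^\ell$ of at least $e^{\theta\ell}$ words, each giving $i$ an average of at least $z$.

**Step 1. Routes.** A random *route* is a word $y=y_1\cdots y_L$ with $L=2m+P$, drawn as follows. The first $2m-1$ letters are independent and uniform. Then comes a fixed letter $y_{2m}$, then independent uniform words from $\mathcal T$, and finally a fixed letter $y_L\ne y_{2m}$. Take $P\ge m$ to be $O(m)$, and large enough that
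$$Q^Le^{-\theta P}\le e^{-\theta m}.\tag{6}$$

The successor of position $L$ is position $2m+1$, so the last $P$ positions form a *loop*. For $1\le t\le L$, let $W_t(y)$ be the record formed by the $m$ successive positions starting at $t$. The route is *open* for $b$ if, for every $t$, $b(W_t(y))$ is the opponents' part of the next letter. Starting at $W_1(y)$, player $i$ can follow an open route forever. Since $m(1-\delta)\to0$, this pays her at least $z-\eta$ for large $m$.

The law $\mu$ of a route has the following property. If $U$ is a union of a bounded number of intervals of positions, then
$$\text{any given letters on $U$ have probability }O(e^{-\theta|U|}).\tag{7}$$
This remains true conditional on $W_1(y)$ if $U$ avoids the first $m$ positions.

Call $y$ *simple* if its $L$ subwords of length $\lceil m/2\rceil$, one starting at each position, are distinct. All but an exponentially small $\mu$-measure of routes are simple. To see this, compare two subwords. If their sequences of positions merge, then just before merging they carry the distinct letters $y_{2m}$ and $y_L$. Otherwise, since each wraps around at most once, their equality forces two intervals of length $\lfloor m/6\rfloor$, at some offset $d\ge1$, to carry the same word. Put $\zeta=\theta/(12n\log k)$.

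- If $d\le\zeta m$, that word has period $d$. It has at most $e^{\theta m/12}$ possible values, each of probability $O(e^{-\theta m/6})$.
- If $d>\zeta m$, the first $\lfloor\zeta m\rfloor-\ell$ positions of the two intervals carry independent words. These agree with probability $O(e^{-\theta\zeta m})$.

A union bound over the pairs proves the claim.

**Step 2. Overlaps.** For routes $y$ and $y'$, let $S$ be the set of $t$ such that $W_t(y')$ is one of the records of $y$. Let $U$ be the set of positions covered by these records of $y'$. If $S$ is nonempty and $U$ does not contain the loop, then
$$|S|\le|U|-m+1.\tag{8}$$
Indeed, some position of $U$ has its successor outside $U$, and it must be the last position of a record indexed by $S$. The last $m-1$ positions of that record belong to $U$. They do not belong to $S$, since a record starting at one of them would cover that successor.

A minimal subcover of $U$ uses $O(L/m)=O(1)$ records. Given $y$, there are $m^{O(1)}$ ways to specify these records and the records of $y$ that they equal. So for independent routes, (7) gives
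$$\Pr\{|U|=j\}\le m^{O(1)}e^{-\theta j}.$$
Using (8), or (6) when $U$ contains the loop, we obtain
$$\mathrm E\big[|S|\,Q^{|S|}\big]\le m^{O(1)}e^{-\theta m}.\tag{9}$$
If instead $y$ and $y'$ have a common uniform first record, and are otherwise independent, the same argument gives
$$\Pr\{|U|=m+j\}\le m^{O(1)}e^{-\theta j}.\tag{10}$$

**Step 3. Moments.** Let $b$ be uniformly random. A simple route is open with probability $Q^{-L}$. Two simple routes are both open with probability at most $Q^{-2L+|S|}$. Put
$$\omega(y)=\mu(y)\,Q^L\,\mathbf 1\{y\text{ is simple and open}\},$$
$$Z(h)=N\sum_{y:\,W_1(y)=h}\omega(y),\qquad \lambda(h)=\sum_{y\text{ visiting }h}\omega(y).$$
By (9), $\mathrm E\sum_h\lambda(h)^2\le m^{O(1)}e^{-\theta m}$.

For a uniformly random $h$, the mean of $Z(h)$ is the probability of simplicity. Its second moment is at most the expectation of $Q^{|S|}$, taken over simple pairs with a common first record that can both be open. By (6), (8) and (10), the pairs with $|U|\ge3m/2$ contribute an exponentially small amount.

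Suppose instead that $|U|<3m/2$. For $t\in S$, the first $\lceil m/2\rceil$ positions of $W_t(y')$ then lie in the common first record. Since $y$ is simple, the record of $y$ that it equals must be $W_t(y)$. Thus $S=\{1,\dots,j+1\}$, where $j<m/2$ is the number of letters after the first record on which the routes agree before first differing. For both to be open, their next letters must have the same opponents' part, and so must differ in $i$'s action. These pairs contribute at most
$$\sum_{j\ge0}(kQ)^{-j}\,Q^{-1}(1-1/k)\,Q^{j+1}=1.$$

Hence $\mathrm E(Z(h)-1)^2$ is exponentially small. By Markov's inequality, there is $c_0>0$ such that at least half of all models satisfy
$$\frac1N\sum_h|Z(h)-1|\le e^{-c_0m},\qquad\|\lambda\|_2^2\le m^{O(1)}e^{-\theta m}.\tag{11}$$

**Step 4. Concentration.** Talagrand's (1995, Theorem 4.1.1) inequality says that, for a subset $\mathcal A$ of a product probability space,
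$$\Pr(\mathcal A)\,\Pr\{d(b,\mathcal A)\ge t\}\le e^{-t^2/4},$$
where
$$d(b,\mathcal A)=\sup_{\lambda\ge0,\ \|\lambda\|_2\le1}\ \min_{b'\in\mathcal A}\sum_{h:\,b'(h)\ne b(h)}\lambda(h).$$

Choose $c\in(0,c_0)$ with $\theta-2c>n\log k-J$, and let $\mathcal A$ be the set of models for which the conclusion of the lemma fails. Take $b$ satisfying (11) and $b'\in\mathcal A$. Let $H$ be the set of more than $Ne^{-cm}$ records at which $i$ cannot obtain $z-\eta$ against $b'$.

Every route that starts in $H$ and is open for $b$ must visit a record where $b'\ne b$. With $\lambda$ and $Z$ computed from $b$, therefore,
$$\sum_{h:\,b'(h)\ne b(h)}\lambda(h)\ \ge\ \frac1N\sum_{h\in H}Z(h)\ \ge\ \tfrac12e^{-cm}.$$
So $d(b,\mathcal A)^2\ge m^{-O(1)}e^{(\theta-2c)m}$ for at least half of all $b$. It follows that $\Pr(\mathcal A)\le\exp(-Ne^{-Jm})$ for large $m$. ∎

**Proof of Theorem 2.** Define $z_i^*$ by $I_i(z_i^*)=I^*$, so that $\mathcal E=\{v\in F:v_i\ge z_i^*\text{ for all }i\}$. By compactness, there is $\eta>0$ with $z_i^*-\eta>\bar u_i$ for all $i$, such that any $v\in F$ with $v_i\ge z_i^*-2\eta$ for all $i$ is within $\epsilon$ of $\mathcal E$. Choose
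$$\max_iI_i(z_i^*-\eta)<J_1<J_2<I^*,\qquad J_2>I^*-\epsilon,$$
and put $R=Ne^{-J_2m}$. By A3, $R\ge2^m$.

Apply Lemma 1 to each player, with $z=z_i^*-\eta$ and $J=J_1$. In an equilibrium, $V_i$ is $i$'s optimal payoff against $s_{-i}$. So for a suitable $c>0$, an equilibrium is $(\epsilon,c)$-forgiving unless some $s_{-i}$ is one of the lemma's exceptional models. Since $s_{-i}$ determines a strict equilibrium, the number $G_0$ of strict equilibria that are not $(\epsilon,c)$-forgiving satisfies
$$G_0\le nQ^N\exp\big(-Re^{(J_2-J_1)m}\big).\tag{12}$$

Now move a point of $\mathcal E$ slightly toward $\bar u$. This gives an interior $v$ with $I_i(v_i)>J_2$ for all $i$. By Theorem 1, every model is within distance $R$ of a strict equilibrium. A ball of radius $R$ contains at most $(NQ+1)^R=e^{O(m)R}$ models, so
$$G\ge Q^Ne^{-O(m)R}.\tag{13}$$

Part (i) follows from (13), and part (ii) from (12) and (13). For (iii), a nearest equilibrium always lies within distance $R$. The fraction of models within that distance of any of the $G_0$ exceptions is at most $G_0e^{O(m)R}/Q^N\le\exp(-2^m)$. ∎

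**Proof of Theorem 3.** Keep $c$, $R$ and $G_0$ from the previous proof. Suppose first that the tests never err. The profile of models then follows a finite irreducible Markov chain. Call a state of this chain *consistent* if every model is correct. Consistent states correspond one-to-one to strict equilibria.

A *move* is the end of an epoch at which someone rejects. A *restart* is a move at which everyone rejects and draws uniformly.

**Step 1. Restarts are frequent enough.** At any move, take the lowest-numbered player $i$ who rejects, and condition on the others' new models. Consider the $G$ models $s_{-i}$ that come from strict equilibria. At most one of them is correct. At most $(n-1)k^{(n-2)N}$ of them have a best response that some other player attributes to $i$, because for $j\ne i$ a strict equilibrium is determined by $s_{-j}$.

By (13), at least $G/2$ of these models therefore leave every player wrong, so that all reject at the next move. From any state, a restart thus occurs within two moves with probability at least
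$$\chi=\Lambda^{n+1}G/(2Q^N)\ge e^{-O(m)R}.$$

**Step 2. Visits between restarts.** Restarts divide the process into independent cycles with a common law. Count the state after each move as a new visit. The number $T$ of visits in a cycle satisfies $\Pr\{T>2t\}\le(1-\chi)^t$.

Generate in advance the sequence of models that each player will adopt after a restart. These sequences are independent across players. Each of their terms is uniformly distributed, since unbiased revision preserves the uniform distribution. The first state of a cycle is therefore consistent with probability $G/Q^{nN}$.

Put $t_0=2\lceil N^2/\chi\rceil$. The first $t_0$ visits correspond to distinct $n$-tuples of positions in the players' sequences, each position being less than $t_0$. The expected number of visits to equilibria that are not $(\epsilon,c)$-forgiving is thus at most
$$t_0^n\,G_0/Q^{nN}+2e^{-N^2}/\chi,$$
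where the second term bounds the expected number of later visits. Since $t_0\le e^{O(m)R}$, (12) and (13) show that this is at most $(\epsilon/4)\,G/Q^{nN}$ for large $m$.

**Step 3. Time shares.** A visit to an inconsistent state lasts one epoch. A visit to any consistent state lasts $1/(1-(1-\alpha)^n)$ epochs on average. By the renewal-reward theorem, the stationary probability of not being at an $(\epsilon,c)$-forgiving equilibrium is at most
$$\frac\epsilon4+\big(1-(1-\alpha)^n\big)\frac{2Q^{nN}}{\chi G}.$$
This is below $\epsilon/2$ for small $\alpha$.

Finally, fix such an $\alpha$, let $\mathbf P$ be the transition matrix of this chain, and let each test err with probability at most $\xi$. Conditional on the past, each actual transition is within $n\xi$ of $\mathbf P$ in total variation. By the martingale law of large numbers, almost surely every limit point $\pi$ of the empirical distribution of states satisfies $\|\pi\mathbf P-\pi\|_1\le2n\xi$. The stationary distribution of $\mathbf P$ is unique, so $\pi$ is within $\epsilon/2$ of it when $\xi$ is small. Sufficiently long epochs ensure this. ∎
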